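\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ass}[Thm]{Assumption}
\newtheorem{Exa}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[Explicit dynamic programming for the Burgers equation]{Explicit Dynamic Programming for the Burgers Equation with L\'evy Noise at Vanishing Viscosity}
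\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Burgers equation on an interval with an unconstrained distributed control. The cost consists of the viscous dissipation, priced at $K$, the energy of the control, and a terminal energy. Suppose that the terminal energy is also priced at $K$, and that the noise is a scalar linear multiplicative L\'evy noise with jumps larger than $-1$ and variance rate below $K$. We prove that, as the viscosity vanishes, the value function converges to a weighted time integral of the energy dissipated by the \emph{uncontrolled deterministic} entropy solution. The weight solves a scalar equation and is elementary in the absence of noise. An asymptotically optimal feedback is built from projections onto sets of one-sided Lipschitz functions. For additive L\'evy noise with finite second moment in $H^1_0$ and initial data in $H^1_0$, we give a necessary and sufficient condition for the optimal enstrophy cost to stay bounded as the viscosity vanishes. When the condition fails, we find the exact leading term of the cost.
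\end{abstract}

\maketitle

\section{Introduction}

Since \cite{CTMK}, the randomly forced Burgers equation has been a standard test problem for the feedback control of turbulence. One applies a force to reduce the enstrophy, pays for its energy, and seeks the optimal feedback through a Hamilton--Jacobi--Bellman (HJB) equation on $L^2(0,1)$. In \cite{DD1} the control enters through the covariance of a Gaussian noise, and a logarithmic transformation linearizes the HJB equation. In \cite{DD2} that structure is replaced by the smoothing of the transition semigroup. For the two-dimensional Navier--Stokes equations see \cite{GSS}. Mohan, Sakthivel and Sritharan \cite{MSS}, motivated by the model of intermittency in \cite{Bi}, adapted the method of \cite{DD2} to additive L\'evy noise, subject to an exponential moment estimate whose proof they postponed. Later work on infinite-dimensional HJB equations with jumps includes \cite{BGPZ} for stable noise and \cite{GM} for damped Navier--Stokes equations.

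These results on fluid equations establish solvability at a fixed viscosity. They do not describe the feedback, or the optimal cost, when the viscosity is small and the flow is turbulent. For inviscid conservation laws, descent methods and the shock structure of optimal solutions are studied in \cite{CPZ,BN}. The closest explicit results known to us are the quasi-potentials of \cite{BDGJL,Ba}. They concern a different problem, the least large deviation action needed to reach a given profile.

In this paper we solve the dissipation control problem in the limit of vanishing viscosity $\nu$. Let $\ep_x(dr)$ be the energy lost in shocks, during the time interval $dr$, by the unforced inviscid flow starting from $x$. Let $K$ be the price of a unit of energy, whether it is dissipated before the horizon $T$ or left over at $T$. Without noise, we prove that for every $x\in L^2(0,1)$ the value function converges to
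\begin{equation}\label{intro}
\int_0^\infty\max\Big\{\frac{1}{r+\sqrt{r^2+K^{-2}}},\ \frac{K}{1+KT}\Big\}\,\ep_x(dr).
\end{equation}
Thus the optimal cost of this nonlinear problem is a linear functional of the free decay of energy. It follows that the least control energy that removes the dissipation anomaly for all time is exactly $\frac12\int_0^\infty r^{-1}\ep_x(dr)$. The same structure persists under a multiplicative noise $X\,dM$, where $M$ is a real L\'evy martingale with jumps larger than $-1$ and variance rate below $K$. The weight in \eqref{intro} is then replaced by the solution of a scalar equation. The associated feedback is globally Lipschitz and independent of $\nu$, and it is optimal up to $O(\nu)$ for $x\in H^1_0$ (Theorem \ref{main1}).

We then turn to additive noise and the enstrophy functional of \cite{MSS}, for which $K=1/\nu$. We assume that $x\in H^1_0$ and that the noise has a finite second moment in $H^1_0$. If $\mu$ is its L\'evy measure, the optimal cost is bounded as $\nu\to0$ if and only if $\iint r^{-1}\ep_z(dr)\mu(dz)<\infty$. Otherwise it is asymptotic to
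\[
T\iint\frac{\ep_z(dr)\,\mu(dz)}{r+\sqrt{r^2+\nu^2}}
\]
(Theorem \ref{main2} and Corollary \ref{cor2}). For jumps of fixed shape with a power tail of index $\alpha\in(2,3)$, this is an explicit constant times $\nu^{\alpha-3}$. Our setting differs from \cite{MSS} in two respects. Controls are not confined to a ball. Also, the rough Gaussian noise required there is excluded, whereas pure jump noise and heavy tails are allowed. No exponential moments are used.

The proofs use the projections onto the sets $\{y:y'\le s\}$. Their description by convex envelopes is known from the theory of sticky particles \cite{BG,NS}. Convex envelopes also underlie Hopf's solution \cite{Ho} and Brenier's variational treatment \cite{Br} of the Burgers equation. Our bounds on expansive slopes are versions of Oleinik's estimate \cite{Ol}. The new point is Proposition \ref{key}: the quadratic Hamiltonian maps linear functionals of $\ep_x$ to linear functionals of $\ep_x$, and viscosity leaves a remainder of one sign.

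Section 2 formulates the problem and introduces $\ep_x$. Section 3 reduces the HJB equation to a scalar equation. Section 4 contains estimates for the closed loop equations, and Section 5 estimates the action of additive noise on the stationary solution. The main theorems are proved in Section 6. Two auxiliary results are proved in the appendices.

\section{Mathematical Formulation}

For $0<\nu\le1$ we consider, on $(0,1)$ with Dirichlet boundary conditions,
\begin{equation}\label{state}
dX=[\nu D_\xi^2X+XD_\xi X+U]\,dt+X(t-)\,dM(t)+dL(t),\qquad X(0)=x.
\end{equation}
The noises $M$ and $L$ are specified below. A control $U$ is admissible if it is progressively measurable and square integrable on $\Omega\times(0,T)\times(0,1)$. For $K,b>0$, the cost and the value function are
\begin{gather*}
\cJ^b_{\nu,K}(T;x,U)=\E\Big[\int_0^T\!\!\int_0^1\big(K\nu|D_\xi X|^2+\tfrac12|U|^2\big)d\xi\,dt+\frac b2\int_0^1|X(T)|^2d\xi\Big],\\
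v^b_{\nu,K}(T,x)=\inf_U\cJ^b_{\nu,K}(T;x,U).
\end{gather*}
For $b=K$, the terminal term is the cost of the dissipation that would follow if all forcing stopped at time $T$. For $K=1/\nu$ and $b=2$, we obtain the enstrophy functional of \cite{MSS}.

\subsection{Functional Setting}
Let $H=L^2(0,1)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We write $x'=D_\xi x$ and equip $V=H^1_0(0,1)$ with $(x,y)_1=(x',y')$ and the norm $\|\cdot\|_1$. Put $Ax=-x''$ on $\mathcal D(A)=H^2\cap V$, and $B(x)=xx'$. Elements of $H$ are extended to $\R$ as odd $2$-periodic functions. Unless stated otherwise, integrals in $\xi$ are restricted to $(0,1)$. The gradient in $H$ is denoted by $D$, and $a_\pm=\max(\pm a,0)$. With the sign in \eqref{state}, it is positive slopes that steepen into shocks.

\subsection{L\'evy Noise and Hypotheses}
We work on a filtered probability space satisfying the usual conditions. Below, $W$ is a Wiener process and $\widetilde N$ is an independent compensated Poisson random measure with intensity $dt\,\mu(dz)$, both relative to the filtration.

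\begin{Ass}
One of the following holds.
\begin{itemize}
\item[$(H_1)$] $L=0$ and $M(t)=\sigma W(t)+\int_0^t\int z\,\widetilde N(dt,dz)$. Here $W$ is real, $\mu$ is carried by $(-1,\infty)$, and
\[
\kappa:=\sigma^2+\int z^2\mu(dz)<K .
\]
\item[$(H_2)$] $M=0$, $x\in V$ and $L(t)=Q^{1/2}W(t)+\int_0^t\int z\,\widetilde N(dt,dz)$. Here $W$ is cylindrical on $H$, $\mu$ is carried by $V$, and
\[
\Tr(AQ)+\int\|z\|_1^2\,\mu(dz)<\infty,
\]
where $\Tr(AQ)$ is the squared Hilbert--Schmidt norm of $A^{1/2}Q^{1/2}$.
\end{itemize}
\end{Ass}

In both cases \eqref{state} reduces pathwise to a deterministic equation covered by the classical theory \cite{Te}. We recall what this gives. Under $(H_1)$, let $\theta$ be the Dol\'eans exponential of $M$. Then $\theta>0$, both $\theta$ and $1/\theta$ are a.s.\ locally bounded, $\E\theta(t)=1$ and $\E\theta(t)^2=e^{\kappa t}$. We have $X=\theta Y$, where
\begin{equation}\label{Y}
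\partial_tY=-\nu AY+\theta B(Y)+\theta^{-1}U,\qquad Y(0)=x.
\end{equation}
For $x\in H$ this equation has a unique solution in $C([0,T];H)\cap L^2(0,T;V)$. It belongs to $H^1(\delta,T;H)\cap L^2(\delta,T;\mathcal D(A))$ for $\delta>0$, and also for $\delta=0$ if $x\in V$. Under $(H_2)$, subtracting the stochastic convolution \cite{PZ} gives a unique solution whose paths are c\`adl\`ag in $V$ and lie in $L^2(0,T;\mathcal D(A))$.

The same statements hold for feedbacks $U=G(t,X)$, with $G$ continuous, uniformly Lipschitz on $H$, and $G(t,0)=0$. Such feedbacks are admissible. In all cases $\E\sup_{t\le T}\|X(t)\|^2<\infty$. Under $(H_2)$ the energy identity is
\begin{equation}\label{energy}
\E\|X(t)\|^2+2\nu\E\int_0^t\|X\|_1^2=\|x\|^2+2\E\int_0^t(U,X)+t\,\E\|L(1)\|^2 .
\end{equation}

\subsection{Projections and the Dissipation Measure}
Consider the closed convex set
\[
\cC=\{y\in H:\ \xi\mapsto\xi-y(\xi)\text{ is nondecreasing on }(0,1)\text{ with values in }[0,1]\}.
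\]
For $s\ge0$, the set $s\cC$ consists of those $y$ whose extension satisfies $y'\le s$ in the sense of distributions on $\R$. Let $P_s$ be the metric projection of $H$ onto $s\cC$, and put
\[
R_sx=x-P_sx,\qquad d_s(x)=\tfrac12\|R_sx\|^2 .
\]
As for any closed convex set, $d_s$ is convex and $C^1$, with $Dd_s=R_s$ and
\begin{equation}\label{firm}
\|R_sx-R_sy\|^2\le(R_sx-R_sy,x-y).
\end{equation}
Moreover $R_s0=0$, $\|P_sx\|\le\min(\|x\|,s)$ and $P_s(ax)=aP_{s/a}x$ for $a>0$. In particular $R_0x=x$, and $s\mapsto R_sx$ is continuous on $[0,\infty)$. The next lemma is a periodic version of \cite[Theorem 3.1]{NS}.

\begin{Lem}\label{proj}
Let $x\in V$ and $s>0$. There is an even $2$-periodic function $\lambda_s\in C^1(\R)$ with $\min\lambda_s=0$ and $R_sx=-\lambda_s'$. Put $O_s=\{\lambda_s>0\}$. Then $R_sx$ belongs to $V$ and vanishes off $O_s$, and
\[
(R_sx)'=(x'-s)\one_{O_s},\qquad x'\le s\ \text{ a.e.\ off }O_s,\qquad O_s\subset O_{\bar s}\ \text{ for }0<\bar s\le s .
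\]
\end{Lem}

\begin{proof}
Let $\varphi_s(\xi)=s\xi^2/2-\int_0^\xi x$, let $\varphi_s^{**}$ be its convex envelope on $\R$, and put $\lambda_s=\varphi_s-\varphi_s^{**}\ge0$. Since $\varphi_s$ is even and $\varphi_s(\cdot+2)-\varphi_s$ is affine, $\lambda_s$ is even and $2$-periodic. It has zeros because $\varphi_s$ is superlinear. The envelope is affine on each component of $O_s$. At a zero of $\lambda_s$ it is differentiable, with the same derivative as $\varphi_s$. Hence it is $C^1$, and $\lambda_s'=0$ off $O_s$.

Set $y=x+\lambda_s'=s\xi-(\varphi_s^{**})'$, so that $y\in s\cC$. The continuous odd periodic function $x-y$ vanishes off $O_s$ and has derivative $x'-s$ on $O_s$. Therefore it lies in $V$ and has derivative $(x'-s)\one_{O_s}$. In particular $x'=y'\le s$ a.e.\ off $O_s$. For $\tilde y\in s\cC$, integration by parts over a period gives $(x-y,\tilde y)\le s\int\lambda_s$, with equality for $\tilde y=y$. Thus $y=P_sx$. Finally, $\varphi_{\bar s}^{**}+(s-\bar s)\xi^2/2$ is a convex minorant of $\varphi_s$, so $\lambda_s\le\lambda_{\bar s}$.
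\end{proof}

We also put $O_0=\R$.

\begin{Lem}\label{meas}
For each $x\in H$ there is an atomless measure $\ep_x$ on $(0,\infty)$, of mass $\frac12\|x\|^2$, such that
\begin{equation}\label{eps}
\ep_x((0,r])=\tfrac12\|x\|^2-\tfrac12\|P_{1/r}x\|^2,\qquad d_s(x)=\int(1-sr)_+\,\ep_x(dr).
\end{equation}
It depends narrowly continuously on $x$, and for bounded Borel $f$ and $a>0$,
\begin{equation}\label{scal}
\int f\,d\ep_{ax}=a^2\int f(r/a)\,\ep_x(dr).
\end{equation}
If $u$ is the periodic entropy solution of $u_t=uu_\xi$ with $u(0)=x$, then $\ep_x((0,r])=\frac12\|x\|^2-\frac12\|u(r)\|^2$.
\end{Lem}

\begin{proof}
Since $d_s(x)=s^2d_1(x/s)$, the function $s\mapsto d_s(x)$ is $C^1$ on $(0,\infty)$, and
\begin{equation}\label{ds}
s\,\partial_sd_s(x)=-(R_sx,P_sx).
\end{equation}
It is convex because $\cC$ is convex. It tends to $0$ as $s\to\infty$ because $\bigcup_ss\cC$ is dense. Hence
\[
\tfrac12\|x\|^2-\tfrac12\|P_sx\|^2=d_s-s\,\partial_sd_s
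\]
is continuous and nonincreasing in $s$, and goes from $\frac12\|x\|^2$ to $0$. This defines $\ep_x$. At $s=1/r$ the right side equals $\partial_r(rd_{1/r})$, and integration in $r$ gives the second formula in \eqref{eps}. Continuity and \eqref{scal} follow from the first formula.

Now let $x\in V$, $s=1/r$ and $y=P_sx$. By the Hopf--Lax formula \cite{Ho}, $u(r,\xi)=s(a-\xi)$ for a.e.\ $\xi$, where $a$ is the unique minimizer of $\varphi_s(a)-s\xi a$. This means that $a\notin O_s$ and $\xi=a-ry(a)$, so $u(r,\xi)=y(a)$. The map $a\mapsto a-ry(a)$ is absolutely continuous and nondecreasing from $[0,1]$ onto itself, and its derivative vanishes on $O_s$. Therefore
\[
\|u(r)\|^2=\int y^2(1-ry')\,da=\|y\|^2 .
\]
The case $x\in H$ follows by $L^1$ contraction and the bound $|u(r)|\le1/r$.
\end{proof}

\section{The Hamilton--Jacobi--Bellman Equation}

Let $\mathcal L$ be the generator of the noise. Formally, $v=v^b_{\nu,K}$ solves
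\begin{equation}\label{HJB}
\partial_\tau v=(B(x),Dv)-\tfrac12\|Dv\|^2+\mathcal Lv+\nu\big(K\|x\|_1^2-(x,Dv)_1\big),\qquad v(0,x)=\tfrac b2\|x\|^2 .
\end{equation}
We use this equation only as a guide, and look for approximate solutions that are linear in $\ep_x$.

\begin{Def}
Let $\cK$ be the set of convex nonincreasing functions $k:[0,\infty)\to[0,\infty)$ with $k(0)=K$ and Lipschitz constant at most $K^2$. For $k\in\cK$, with right derivative $k_r$, put
\[
\Phi_k(x)=\int k\,d\ep_x,\qquad F(k)=(rk-1)k_r-k^2 .
\]
\end{Def}

Each $k\in\cK$ has a unique representation
\begin{equation}\label{rep}
k(r)=\int_{[0,\infty)}(1-sr)_+\,w(ds),\qquad w\ge0,\quad \int w(ds)=K,\quad\int s\,w(ds)\le K^2 .
\end{equation}
Here $w$ is the second derivative of the convex function $s\mapsto sk(1/s)$, extended by zero to $s\le0$. We have
\begin{equation}\label{kw}
-k_r=\int_{sr<1}s\,w(ds),\qquad k-rk_r=\int_{sr<1}w(ds).
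\end{equation}
In particular $|rk_r|\le K$ and $|F(k)|\le3K^2$. By \eqref{eps} and Fubini's theorem,
\begin{equation}\label{grad}
\Phi_k(x)=\int d_s(x)\,w(ds),\qquad D\Phi_k(x)=\int(x-P_sx)\,w(ds).
\end{equation}
So $\Phi_k$ is convex, $D\Phi_k$ is $K$-Lipschitz, $D\Phi_k(0)=0$, and $0\le\Phi_k(x)\le(D\Phi_k(x),x)$. If $k_n\to k$ pointwise in $\cK$, the measures $w_n$ are tight and converge narrowly to $w$. Hence $D\Phi_{k_n}(x)\to D\Phi_k(x)$ in $H$.

\begin{Pro}\label{key}
Let $k\in\cK$, $x\in V$ and $p=D\Phi_k(x)$. Then
\begin{equation}\label{ham}
(B(x),p)-\tfrac12\|p\|^2=\int F(k)\,d\ep_x .
\end{equation}
Moreover $p\in V$ and
\begin{equation}\label{visc}
0\le K\|x\|_1^2-(x,p)_1\le Kh(x),\qquad\text{where}\quad h(x):=\|x'\|^2-\|(x'-K)_+\|^2 .
\end{equation}
\end{Pro}

\begin{proof}
Let $s>0$, $0\le\bar s\le s$ and $m_s=\int\lambda_s$. By Lemma \ref{proj}, $(P_{\bar s}x)'=\bar s$ on $O_s$. Hence
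\[
(R_sx,P_{\bar s}x)=\int\lambda_s\,(P_{\bar s}x)'=\bar s\,m_s .
\]
Taking $\bar s=s$ and using \eqref{ds} and \eqref{eps}, we find $m_s=\int_{sr<1}r\,\ep_x(dr)$. Since $R_{\bar s}x=R_sx+P_sx-P_{\bar s}x$, it follows that
\begin{equation}\label{gram}
(R_sx,R_{\bar s}x)=2d_s(x)+(s-\bar s)m_s=\int_{sr<1,\ \bar sr<1}\big[(1-sr)+(1-\bar sr)\big]\ep_x(dr).
\end{equation}
The last expression is symmetric in $s$ and $\bar s$.

Next write $x=y+z$ with $y=P_sx$ and $z=R_sx$. Then $B(x)=yy'+(yz)'+zz'$, and $y'=s$ wherever $z\ne0$. Therefore
\begin{equation}\label{drift}
(B(x),R_sx)=s(z,y)+\tfrac12\int y'z^2=s^2m_s+s\,d_s(x)=\int_{sr<1}s\,\ep_x(dr).
\end{equation}
The outer terms of \eqref{gram} and \eqref{drift} also agree when $s=\bar s=0$. Integrate these identities against $w\otimes w$ and $w$ respectively. By \eqref{kw},
\[
\|p\|^2=2\int k\,(k-rk_r)\,d\ep_x,\qquad (B(x),p)=-\int k_r\,d\ep_x .
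\]
This proves \eqref{ham}.

Since $\int(R_sx)'=0$, we have $(x,R_sx)_1=\int_{O_s}(x'-s)^2=\|R_sx\|_1^2$. By the Cauchy--Schwarz inequality this is at most $\|x\|_1^2$, so $p\in V$. It is at least $\|(x'-s)_+\|^2$, which is convex and nonincreasing in $s$. The probability measure $w/K$ has mean at most $K$, so Jensen's inequality gives \eqref{visc}.
\end{proof}

We shall use the following bounds, the second of which follows from $\int x'_+=\int x'_-$:
\begin{equation}\label{h}
h(x)\le\|x'_-\|^2+2\int x'_+\min(x'_+,K)\le\|x'_-\|^2+2K\|x'_-\| .
\end{equation}

\subsection{Reduction to a Scalar Equation}
Assume $(H_1)$. For a smooth function $g$ on $(0,\infty)$ with bounded second derivative, put
\[
\cG g=\tfrac12\sigma^2g''(1)+\int\big[g(1+z)-g(1)-zg'(1)\big]\mu(dz).
\]
Then $\mathcal Lv(x)=\cG[a\mapsto v(ax)]$. By \eqref{scal}, $\mathcal L$ acts on the weight $k$ through the operator
\[
\cA k(r)=\cG\big[a\mapsto a^2k(r/a)\big].
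\]
For bounded $k$ we interpret this as a distribution. If $\phi\in C_c^\infty(0,\infty)$, we set $\langle\cA k,\phi\rangle=\cG g$, where $g(a)=a^2\int k(r/a)\phi(r)dr$. Applying $a\partial_a$ to this integral replaces $\phi$ by $(r\phi)'$. Hence $g$ is smooth and
\begin{equation}\label{gbound}
|g''(a)|+a|g'''(a)|\le C(\phi)\sup|k| .
\end{equation}
Dropping the viscous term in \eqref{HJB}, taking $b=K$ and using \eqref{ham}, we arrive at
\begin{equation}\label{scalar}
\partial_\tau k=(rk-1)\,\partial_rk-k^2+\cA k,\qquad k(0,r)=k(\tau,0)=K .
\end{equation}
By a \emph{solution} we mean a continuous function on $[0,\infty)^2$, with $k(0)\equiv K$ and $k(\tau)\in\cK$ for all $\tau$, that satisfies the equation in the sense of distributions on $(0,\infty)^2$.

\begin{Pro}\label{exist}
Under $(H_1)$, equation \eqref{scalar} has a solution.
\end{Pro}

The proof is in Appendix \ref{appA}. Uniqueness is part of Theorem \ref{main1}.

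\begin{Exa}\label{explicit}
Put
\[
k_K(r)=\frac1{r+\sqrt{r^2+K^{-2}}} .
\]
Since $sk_K(1/s)=K\sqrt{K^2+s^2}-K^2$, this function has the form \eqref{rep} with
\[
w_K(ds)=(1+s^2/K^2)^{-3/2}ds .
\]
This measure has mass $K$ and first moment $K^2$, so $k_K\in\cK$. Differentiating the relation $K^{-2}k_K^2+2rk_K=1$ gives $F(k_K)=0$. The function $K/(1+K\tau)$ also solves $\partial_\tau k=F(k)$. So if $M=0$, the Lipschitz function
\[
k(\tau,r)=\max\big\{k_K(r),\ K/(1+K\tau)\big\}
\]
satisfies the equation a.e., and it is a solution of \eqref{scalar}.
\end{Exa}

We write $\Psi_K=\Phi_{k_K}$ and call it the stationary solution. As $K\to\infty$ it increases to
\[
\Psi_\infty(x)=\frac12\int\frac{\ep_x(dr)}r=\frac12\int_0^\infty\operatorname{dist}(x,s\cC)^2\,ds\in[0,\infty].
\]

\section{A-priori Estimates for the Closed Loop Equations}

In this section we bound the remainder $h$ along the controlled flows. Let $\beta:\R\to\R$ be convex with Lipschitz derivative and $\beta(0)=\beta'(0)=0$. Put $\Gamma(y)=\int\beta(y')$. For $y\in\mathcal D(A)$ and $q=y'$ we have $D\Gamma(y)=-(\beta'(q))'$. Integration by parts and Lemma \ref{proj} give
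\begin{equation}\label{beta}
\begin{gathered}
(D\Gamma(y),Ay)\ge0,\qquad (D\Gamma(y),B(y))=\int q\,\big(q\beta'(q)-\beta(q)\big),\\
(D\Gamma(y),R_sy)=\int_{O_s}\beta'(q)(q-s).
\end{gathered}
\end{equation}
For $\beta(q)=q_-^2$, the second quantity equals $-\int q_-^3$ and the third is nonnegative.

\begin{Lem}\label{apriori1}
Assume $(H_1)$ and let $k$ solve \eqref{scalar}. Let $X$ solve \eqref{state} with $U(t)=-D\Phi_{k(T-t)}(X(t))$, and put $\omega_\nu=\nu K\,\E\int_0^Th(X)\,dt$. Then $\omega_\nu\to0$ as $\nu\to0$ for every $x\in H$. If $x\in V$, then
\[
\omega_\nu\le\nu KT\big(e^{\kappa T}\|x\|_1^2+2K\|x\|_1\big).
\]
\end{Lem}

\begin{proof}
In \eqref{Y}, the force $\theta^{-1}U$ is minus a positive mixture of the vectors $R_{s/\theta}Y$. So, pathwise,
\begin{equation}\label{path}
\|Y(t)\|^2+2\nu\int_0^t\|Y\|_1^2\le\|x\|^2,\qquad \frac d{dt}\|Y'_-\|^2\le-\theta\int(Y'_-)^3\le-\theta\|Y'_-\|^3 .
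\end{equation}
For $x\in V$ this gives $\|X'_-(t)\|\le\theta(t)\|x\|_1$, and the stated bound follows from \eqref{h}.

Let $x\in H$. The second inequality in \eqref{path} gives $\|Y'_-(t)\|\le2/\int_0^t\theta$. Hence $\nu\int_\delta^Th(X)\to0$ a.s.\ for each $\delta>0$. With $\theta^*=\sup_{t\le T}\theta(t)$, the first inequality gives
\[
\nu\int_0^\delta h(X)\le\tfrac12(\theta^*)^2\big(\|x\|^2-\|Y(\delta)\|^2\big)\le(\theta^*)^2\,(x-Y(\delta),x).
\]
For $\phi\in C_c^\infty(0,1)$, equation \eqref{Y} shows that $|(Y(\delta)-x,\phi)|\le C(x,\phi,K)(1+\theta^*)\delta$. By density, $(x-Y(\delta),x)\to0$ as $\delta\to0$, uniformly in $\nu$. Thus $\nu\int_0^Th(X)\to0$ a.s. This quantity is bounded by the integrable variable $(\theta^*)^2\|x\|^2$, so dominated convergence finishes the proof.
\end{proof}

When $K$ is as large as $1/\nu$, the positive slopes must be estimated as well. A gain slightly larger than one makes this possible.

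\begin{Lem}\label{apriori2}
Assume $(H_2)$ and let $1<\gamma\le2$. Let $X$ solve \eqref{state} with $U=-\gamma D\Psi_K(X)$. There are constants $K_\gamma$ and $C_\gamma$, independent of $\nu$ and $K$, such that $\E\int_0^Th(X)\,dt\le C_\gamma$ for $K\ge K_\gamma$.
\end{Lem}

\begin{proof}
Choose $c\in(0,1)$ so small that $\gamma_1:=\gamma(1+4c^2)^{-3/2}>1$, and let $K\ge1/c$. Take
\[
\beta(q)=q_-^2+\int_1^{cK}(q-a)_+\frac{da}a,\qquad\text{so that}\quad 0\le\beta''\le2 .
\]
For $y\in\mathcal D(A)$ and $q=y'$, put $I(a,s)=\int_{\{q>a\}\cap O_s}(q-s)$. We claim that
\[
I(a,s)\ge0\qquad\text{and}\qquad I(a,s)\ge\int_{q>a}(q-s).
\]
The first inequality is clear for $s\le a$. For $s>a$, it follows from $\int_{O_s}(q-s)=0$, since the integrand is negative on $\{q\le a\}$. The second holds because $q\le s$ off $O_s$.

The density of $\gamma w_K$ is at least $\gamma_1$ on $[0,2cK]$. Use the second inequality for $s\le2a$ and the first for all $s$. For $a\le cK$ this yields
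\[
\gamma\int I(a,s)\,w_K(ds)\ge\gamma_1\int_0^{2a}I(a,s)\,ds\ge2\gamma_1a\int_{q>a}(q-a).
\]
By \eqref{beta},
\[
\big(D\Gamma(y),-\nu Ay+B(y)-\gamma D\Psi_K(y)\big)\le-\int q_-^3+\int\!\!\int_1^{cK}\one_{q>a}\big[q-2\gamma_1(q-a)\big]da\,d\xi .
\]
For $q>0$ and $\bar q=\min(q,cK)$ we have
\[
\int_0^{\bar q}\big[q-2\gamma_1(q-a)\big]da=\bar q\,(q-2\gamma_1q+\gamma_1\bar q)\le-(\gamma_1-1)q\bar q .
\]
Omitting the range $a<1$ changes this integral by at most $3q$. Since $\int q_+=\int q_-$, the drift of $\Gamma$ is therefore at most
\[
\int(3q_--q_-^3)-(\gamma_1-1)\int q_+\min(q_+,cK)\le C-c_\gamma h(y)
\]
for some $c_\gamma>0$, by \eqref{h}.

The remainder in the first order Taylor expansion of $\Gamma$ in the direction $z$ is at most $\|z\|_1^2$. Lemma \ref{ito} with $j=0$, localization, and $\Gamma\ge0$ now give
\[
c_\gamma\,\E\int_0^Th(X)\,dt\le\|x\|_1^2+T\Big(C+\Tr(AQ)+\int\|z\|_1^2\mu(dz)\Big).\qedhere
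\]
\end{proof}

\section{Properties of the Stationary Solution}

Put
\[
\Delta(y,z)=\Psi_K(y+z)-\Psi_K(y)-(D\Psi_K(y),z)\ge0 .
\]
The bounds in this section are uniform in $K$.

\begin{Lem}\label{stat}
Let $y,z\in V$.
\begin{itemize}
\item[(i)] $(B(y),D\Psi_K(y))=\frac12\|D\Psi_K(y)\|^2$ and $\|D\Psi_K(y)\|\le\|y\|_1^2$.
\item[(ii)] $\Psi_K(ay)\le a^3\Psi_K(y)$ for $a\ge1$.
\item[(iii)] $\|y\|\le a+2a^{-1}\|D\Psi_K(y)\|$ for $0<a\le K$.
\item[(iv)] $\Delta(y,z)\le10(\|y\|+\|z\|)\|z\|_1^2$.
\end{itemize}
\end{Lem}

\begin{proof}
(i) The identity is \eqref{ham} with $F(k_K)=0$. It implies $\|D\Psi_K(y)\|\le2\|B(y)\|$, and $\sup|y|\le\frac12\|y\|_1$.

(ii) Since $rk_K(r)$ is increasing, $k_K(r/a)\le ak_K(r)$. Now use \eqref{scal}.

(iii) We have $(R_sy,y)\ge\|y\|(\|y\|-s)_+$ and $w_K([0,a])=aK/\sqrt{K^2+a^2}\ge a/2$. Hence $\|D\Psi_K(y)\|\ge\frac a2(\|y\|-a)$.

(iv) Let $\varrho=\|y\|+\|z\|$ and $0\le t\le1$. Let $\lambda$ and $\tilde\lambda$ be the functions of Lemma \ref{proj} for $y$ and $y+tz$, with the same $s>0$. A component $I$ of $\{\lambda>0\}$ in $\R$ has length at most $2$, and $P_sy$ has slope $s$ on it. The integral of $(P_sy)^2$ over a period is at most $2\varrho^2$, so $s^2|I|^3/12\le2\varrho^2$. The same holds for $\tilde\lambda$.

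Consequently every point of $\R$ lies within distance
\[
\ell_s=\min\{1,(24\varrho^2/s^2)^{1/3}\}
\]
of a zero of $\lambda$ and of a zero of $\tilde\lambda$. The function $\psi=\tilde\lambda-\lambda$ is nonnegative at the first zero and nonpositive at the second, so it vanishes between them. Poincar\'e's inequality gives $\|\psi\|\le\ell_s\|\psi'\|$.

Put $g=R_s(y+tz)-R_sy=-\psi'$. By \eqref{firm},
\[
\|g\|^2\le t(g,z)=t(\psi,z')\le t\ell_s\|g\|\,\|z\|_1 .
\]
Hence $(g,z)\le t\ell_s^2\|z\|_1^2$. Finally, $\int\ell_s^2\,w_K(ds)\le\int_0^\infty\ell_s^2\,ds=4\sqrt{24}\,\varrho\le20\varrho$. Integration in $s$ and $t$ proves (iv).
\end{proof}

\begin{Pro}\label{noise}
Assume $(H_2)$, and put
\[
\Lambda(K)=\int\Psi_K(z)\,\mu(dz),\qquad\cN(y)=\int\Delta(y,z)\,\mu(dz).
\]
Let $\gamma>1$ and $\delta>0$. There are constants $C$ and $K_0$, depending only on $\gamma$, $\delta$ and $\mu$, such that for $K\ge K_0$ and $y\in V$,
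\[
\Lambda(K)-\delta\|D\Psi_K(y)\|^2-C\le\cN(y)\le\gamma^2\Lambda(K)+\delta\|D\Psi_K(y)\|^2+C .
\]
\end{Pro}

\begin{proof}
Write $p=D\Psi_K(y)$ and recall that $\Psi_K(y)\le\|p\|\|y\|$. By Lemma \ref{stat}(iv), the set $\{\|z\|_1\le1\}$ contributes at most $C(1+\|y\|)$ to $\cN(y)$, and at most $C$ to $\Lambda(K)=\cN(0)$. Its complement has finite $\mu$-measure. There we use convexity and Lemma \ref{stat}(i),(ii):
\begin{align*}
\Psi_K(y+z)&\ge\Psi_K(z)+(D\Psi_K(z),y)\ge\Psi_K(z)-\|z\|_1^2\|y\|,\\
\Psi_K(y+z)&\le\gamma^2\Psi_K(z)+(1-1/\gamma)^{-2}\Psi_K(y).
\end{align*}
This proves both bounds with the error $C(1+\|y\|)(1+\|p\|)$. By Lemma \ref{stat}(iii) with a sufficiently large fixed $a$, this error is at most $\delta\|p\|^2+C$ for all $K\ge a$.
\end{proof}

\section{Solvability of the Optimal Control Problem}

We begin with multiplicative noise, which includes the deterministic case.

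\begin{Thm}\label{main1}
Assume $(H_1)$. Then \eqref{scalar} has a unique solution $k$, and for all $T>0$ and $x\in H$,
\begin{equation}\label{limit}
\lim_{\nu\to0}v^K_{\nu,K}(T,x)=\int_0^\infty k(T,r)\,\ep_x(dr).
\end{equation}
Let $w_\tau$ represent $k(\tau)$ as in \eqref{rep}. The feedback
\begin{equation}\label{feedback}
\widetilde U(t)=-\int\big(X(t)-P_sX(t)\big)\,w_{T-t}(ds)
\end{equation}
is asymptotically optimal. More precisely, for every $0<\nu\le1$,
\begin{equation}\label{sandwich}
\Phi_{k(T)}(x)\le v^K_{\nu,K}(T,x)\le\cJ^K_{\nu,K}(T;x,\widetilde U)\le\Phi_{k(T)}(x)+\omega_\nu ,
\end{equation}
where $\omega_\nu\to0$, and $\omega_\nu=O(\nu)$ if $x\in V$. Conversely, every control $U$ whose cost is within $\delta$ of the optimum satisfies, along its own trajectory $X$,
\begin{equation}\label{converse}
\E\int_0^T\|U+D\Phi_{k(T-t)}(X)\|^2dt\le2(\delta+\omega_\nu).
\end{equation}
\end{Thm}

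The proof rests on an exact identity for the cost.

\begin{Lem}\label{verif}
Assume $(H_1)$. Let $k$ solve \eqref{scalar}, let $x\in H$, and let $U$ be admissible. With $p(t)=D\Phi_{k(T-t)}(X(t))$,
\[
\cJ^K_{\nu,K}(T;x,U)=\Phi_{k(T)}(x)+\E\int_0^T\Big[\tfrac12\|U+p\|^2+\nu\big(K\|X\|_1^2-(X,p)_1\big)\Big]dt .
\]
\end{Lem}

\begin{proof}
Let $\rho_\eta$ be a smooth probability density with compact support in $(0,\eta)$. For a function $f$ of $r$, put $f^\eta(r)=\int f(re^{-a})\rho_\eta(a)\,da$. Then $k^\eta(\tau)\in\cK$ and $k^\eta(0)\equiv K$. Since $\cA$ commutes with dilations,
\[
\partial_\tau k^\eta=F(k)^\eta+\cA k^\eta .
\]
The functions $\partial_\tau k^\eta$, $r\partial_rk^\eta$ and $r^2\partial_r^2k^\eta$ are bounded and continuous on $[0,T]\times(0,\infty)$. By Lemma \ref{meas} and \eqref{grad}, the function
\[
(t,a,y)\mapsto\Phi_{k^\eta(T-t)}(ay)=a^2\int k^\eta(T-t,r/a)\,\ep_y(dr)
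\]
is therefore $C^1$ in $(t,y)$ and $C^2$ in $a>0$, with jointly continuous derivatives.

On an interval $[\delta,T]$ with $\delta>0$, the process $Y$ is absolutely continuous in $H$. So It\^o's formula applies to this function evaluated at $(t,\theta(t),Y(t))$. With $p^\eta=D\Phi_{k^\eta(T-t)}(X)$, its drift is
\[
\int(\cA k^\eta-\partial_\tau k^\eta)\,d\ep_X+(p^\eta,-\nu AX+B(X)+U).
\]
By \eqref{ham}, this equals
\[
\tfrac12\|p^\eta\|^2+(p^\eta,U)-\nu(X,p^\eta)_1+\int\big(F(k^\eta)-F(k)^\eta\big)d\ep_X .
\]
Uniformly in $\eta$, the drift is bounded by $C(\|X\|_1^2+\|U\|^2)$ and the process by $\frac K2\sup_t\|X\|^2$. The local martingale part is thus dominated by an integrable variable, and it has mean zero.

Take expectations and let $\delta\to0$, then $\eta\to0$. We have $p^\eta\to p$ in $H$, and weakly in $V$ whenever $X\in V$. The difference $F(k^\eta)-F(k)^\eta$ is bounded by $6K^2$. It tends to zero at each $r$ where the convex function $k(T-t)$ is differentiable, hence outside a countable set. Since $\ep_X$ has no atoms, the last integral tends to zero. Finally $\Phi_{k(0)}(X(T))=\frac K2\|X(T)\|^2$, and adding the running cost gives the identity.
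\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Let $k$ be any solution of \eqref{scalar}; one exists by Proposition \ref{exist}. By \eqref{visc}, both terms under the integral in Lemma \ref{verif} are nonnegative. This gives the first inequality in \eqref{sandwich}. For the feedback \eqref{feedback}, the first term vanishes, and the second contributes at most the quantity $\omega_\nu$ of Lemma \ref{apriori1}. This proves \eqref{sandwich} and \eqref{limit}. Inequality \eqref{converse} follows from \eqref{sandwich} and Lemma \ref{verif}.

By \eqref{limit}, all solutions give the same functional $\Phi_{k(T)}$. It remains to see that $\Phi_k$ determines $k$. Let $x_a(\xi)=a(\xi-\frac12)$ with $a>0$. Then $x_a\in s\cC$ for $s\ge a$. For $s<a$ we have $P_sx_a=x_s$, because $y-x_s$ is nonincreasing for $y\in s\cC$, which gives $(x_a-x_s,y-x_s)\le0$. Thus $\Phi_k(x_a)=\frac1{24}\int(a-s)_+^2\,w(ds)$, and these values determine $w$.
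\end{proof}

\begin{Cor}\label{cor1}
Let $M=L=0$ and $x\in H$.
\begin{itemize}
\item[(i)] As $\nu\to0$, $v^K_{\nu,K}(T,x)$ converges to \eqref{intro}.
\item[(ii)] Consider all families of controls $U_\nu\in L^2(0,\infty;H)$ whose trajectories satisfy $\nu\int_0^\infty\|X_\nu\|_1^2dt\to0$. The infimum over these families of
\[
\liminf_{\nu\to0}\ \frac12\int_0^\infty\|U_\nu\|^2dt
\]
equals $\frac12\int_0^\infty r^{-1}\ep_x(dr)$, with the convention $\inf\emptyset=\infty$.
\end{itemize}
\end{Cor}

\begin{proof}
Part (i) follows from Example \ref{explicit}.

For (ii), take such a family. For small $\nu$ we have $\liminf_{T\to\infty}\|X_\nu(T)\|=0$. Since $k(T)\ge k_K$, \eqref{sandwich} gives
\[
K\nu\int_0^\infty\|X_\nu\|_1^2\,dt+\frac12\int_0^\infty\|U_\nu\|^2dt\ge\Psi_K(x).
\]
Letting $\nu\to0$ and then $K\to\infty$ proves the lower bound.

Conversely, suppose that $\Psi_\infty(x)<\infty$. Take $K=T=n$, use \eqref{feedback} up to time $T$, and set $U=0$ afterwards. By the energy identity, the left side of the last display equals $\cJ^K_{\nu,K}(T;x,\widetilde U)$. By (i), its limit as $\nu\to0$ is at most $\Psi_\infty(x)+\|x\|^2/(2n)$. If $n=n(\nu)\to\infty$ slowly enough, the dissipation tends to zero and the upper limit of the control energy is at most $\Psi_\infty(x)$.
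\end{proof}

\begin{Rem}
If the extension of $x$ is H\"older continuous with exponent $\alpha<1$, mollification gives $d_s(x)\le Cs^{-2\alpha/(1-\alpha)}$ for large $s$. So the energy in (ii) is finite when $\alpha$ exceeds Onsager's exponent $1/3$.
\end{Rem}

For additive noise we show that, to leading order, each jump $z$ costs $\Psi_K(z)$, while the Gaussian part and the interactions between jumps contribute only lower order terms.

\begin{Thm}\label{main2}
Assume $(H_2)$, and let $T>0$ and $0<\eta<1$. There is a constant $C_\eta=C(\eta,T,x,Q,\mu)$ such that, for all $0<\nu\le1$ and $1\le K\le1/\nu$,
\[
(1-\eta)^2\,T\Lambda(K)-C_\eta\le v^2_{\nu,K}(T,x)\le(1+\eta)^3\,T\Lambda(K)+C_\eta .
\]
The cost of the feedback $U=-(1+\eta)D\Psi_K(X)$ satisfies the same upper bound.
\end{Thm}

\begin{proof}
If $K$ stays in a bounded set, then $\Lambda(K)$ is bounded. So is the cost of the feedback, by \eqref{energy}, $(U,X)\le0$ and $\|U\|\le2K\|X\|$. We may therefore assume that $K$ exceeds any fixed threshold independent of $\nu$.

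Let $U$ be admissible and $p=D\Psi_K(X)$. Lemma \ref{ito} with $j=1$, together with Lemma \ref{stat}(i),(iv), gives for a.e.\ $t$
\begin{equation}\label{dPsi}
\frac d{dt}\E\Psi_K(X)=\E\Big[-\nu(X,p)_1+\tfrac12\|p\|^2+(p,U)+\cN(X)\Big]+g(t),
\end{equation}
where $0\le g(t)\le10\Tr(AQ)\,\E\|X(t)\|$. As in Lemma \ref{verif}, the local martingale is dominated by an integrable variable and has mean zero.

\emph{Upper bound.} Let $\gamma=1+\eta$ and $U=-\gamma p$. By \eqref{energy}, $\E\|X(t)\|^2\le C$ on $[0,T]$. Since $h(X)\le\|X\|_1^2$, \eqref{visc} shows that $(X,p)_1\ge0$. Using also $\nu K\le1$, we get
\[
K\nu\|X\|_1^2-\gamma\nu(X,p)_1\le h(X).
\]
Multiply \eqref{dPsi} by $\gamma$ and add the running cost. This yields
\[
\gamma\frac d{dt}\E\Psi_K(X)+\E\big[K\nu\|X\|_1^2+\tfrac12\|U\|^2\big]\le\E\big[h(X)-\tfrac12\gamma\eta\|p\|^2+\gamma\cN(X)\big]+C .
\]
By Proposition \ref{noise} with $\delta=\eta/2$, the right side is at most $\E h(X)+\gamma^3\Lambda(K)+C_\eta$. Integrate in time, and use Lemma \ref{apriori2} and $\Psi_K(x)\le10\|x\|\|x\|_1^2$.

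\emph{Lower bound.} The terminal cost can be much smaller than $\Psi_K(X(T))$, so we insert a cutoff in time. Put
\[
N=\frac{36}\eta,\qquad \varrho(t)=T-t+\frac NK,\qquad \chi=(1-\eta)\min\Big\{1,\Big(\frac{\varrho}{\eta T}\Big)^4\Big\}.
\]
For large $K$ we have $K\chi(T)\le2$, so $\chi(T)\Psi_K(X(T))\le\|X(T)\|^2$. Integrate $\frac d{dt}(\chi\,\E\Psi_K(X))$ using \eqref{dPsi} and $(X,p)_1\le K\|X\|_1^2$. For every admissible $U$,
\begin{align*}
\cJ^2_{\nu,K}(T;x,U)&\ge\E\int_0^T\Big[\tfrac12\|U\|^2+\chi(p,U)+\tfrac12\chi\|p\|^2+\dot\chi\,\Psi_K(X)+\chi\cN(X)\Big]dt\\
&\ge\E\int_0^T\Big[\tfrac\eta2\chi\|p\|^2-|\dot\chi|\,\Psi_K(X)+\chi\cN(X)\Big]dt .
\end{align*}
In the second line we completed the square and used $1-\chi\ge\eta$.

We have $|\dot\chi|\le4\chi/\varrho$ and $\Psi_K(X)\le\|p\|\|X\|$. Apply Lemma \ref{stat}(iii) with $a=N/\varrho\le K$, and then Young's inequality:
\[
|\dot\chi|\,\Psi_K(X)\le\chi\Big(\frac{4N}{\varrho^2}\|p\|+\frac8N\|p\|^2\Big)\le\frac9N\chi\|p\|^2+\frac{4N^3\chi}{\varrho^4}\le\frac\eta4\chi\|p\|^2+C_\eta .
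\]
Proposition \ref{noise} with $\delta=\eta/4$ now shows that the cost is at least $\Lambda(K)\int_0^T\chi\,dt-C_\eta$. Since $\chi=1-\eta$ on $[0,(1-\eta)T]$, the proof is complete.
\end{proof}

\begin{Cor}\label{cor2}
Assume $(H_2)$, and consider the optimal enstrophy cost
\[
v_\nu=\inf_U\E\Big[\int_0^T\big(\|X\|_1^2+\tfrac12\|U\|^2\big)dt+\|X(T)\|^2\Big].
\]
The following are equivalent.
\begin{itemize}
\item[(a)] $\sup_{0<\nu\le1}v_\nu<\infty$.
\item[(b)] There are controls $U_\nu$ with $\sup_\nu\E\int_0^T\|U_\nu\|^2dt<\infty$ whose trajectories satisfy $\nu\,\E\int_0^T\|X_\nu\|_1^2dt\to0$ as $\nu\to0$.
\item[(c)] $\iint r^{-1}\ep_z(dr)\,\mu(dz)<\infty$.
\end{itemize}
If they fail, then
\[
v_\nu\sim T\iint\frac{\ep_z(dr)\,\mu(dz)}{r+\sqrt{r^2+\nu^2}}\qquad\text{as }\nu\to0 .
\]
\end{Cor}

\begin{proof}
We have $v_\nu=v^2_{\nu,1/\nu}(T,x)$. By monotone convergence, (c) says that $\Lambda$ is bounded. So Theorem \ref{main2} shows that (c) implies (a). Clearly (a) implies (b).

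Assume (b). By \eqref{energy} and Gronwall's inequality, $\E\|X_\nu(T)\|^2$ is bounded. Apply the lower bound of Theorem \ref{main2} with $\eta=1/2$ and fixed $K$, and let $\nu\to0$. This bounds $\Lambda(K)$ independently of $K$, which is (c).

If (c) fails, then $\Lambda(1/\nu)\to\infty$. Divide the bounds of Theorem \ref{main2} by $T\Lambda(1/\nu)$, let $\nu\to0$, and then let $\eta\to0$.
\end{proof}

\begin{Exa}
By Lemma \ref{stat}(iv), $\Psi_\infty(z)\le10\|z\|\|z\|_1^2$. Hence (c) holds if $\mu$ has a finite third moment in $V$.

Now fix $g\in V\setminus\{0\}$ and $\alpha>2$. Let $\mu$ be the image of $a^{-1-\alpha}\one_{a>1}\,da$ under $a\mapsto ag$. By \eqref{scal} and $k_K(r)=Kk_1(Kr)$,
\[
\Lambda(K)=K^{3-\alpha}\int r^{2-\alpha}\int_0^{Kr}\frac{u^{\alpha-3}\,du}{u+\sqrt{1+u^2}}\ \ep_g(dr).
\]
Since $\int r^{-1}\ep_g(dr)<\infty$, dominated convergence applies. As $\nu\to0$ we obtain
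\[
v_\nu\sim\begin{cases}
\displaystyle T\,\nu^{\alpha-3}\int_0^\infty\frac{u^{\alpha-3}\,du}{u+\sqrt{1+u^2}}\int_0^\infty r^{2-\alpha}\ep_g(dr),&2<\alpha<3,\\[3mm]
T\,\Psi_\infty(g)\log(1/\nu),&\alpha=3,
\end{cases}
\]
while $v_\nu$ is bounded for $\alpha>3$.
\end{Exa}

\appendix

\section{Existence for the Scalar Equation}\label{appA}

We prove Proposition \ref{exist} by a splitting scheme that preserves $\cK$. For a time step $\delta>0$, put
\[
K_\delta=\frac{Ke^{\kappa\delta}}{1+\delta K},\qquad c_\delta=\frac{K-K_\delta}\delta .
\]
Since $\kappa<K$, we have $0<c_\delta\le K^2$ for small $\delta$. Given $k\in\cK$ with $k_r\ge-c_\delta$, perform the following three steps.

\emph{Step 1.} Solve $\partial_\tau k=rk\,\partial_rk-k^2$ for a time $\delta$ by characteristics:
\[
k^{(1)}\Big(\frac r{1+\delta k(r)}\Big)=\frac{k(r)}{1+\delta k(r)} .
\]
The argument on the left is an increasing, locally bi-Lipschitz bijection of $[0,\infty)$. The new slope is
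\[
\frac{k_r}{1+\delta(k-rk_r)}\in[-c_\delta,0].
\]
For smooth $k$, the derivative of this expression in $r$ is $k_{rr}(1+\delta k)/(1+\delta(k-rk_r))^2\ge0$. So $k^{(1)}$ is convex, by approximation in the general case. Also $k^{(1)}(0)=K/(1+\delta K)$.

\emph{Step 2.} Put $k^{(2)}(r)=\E[\theta(\delta)^2k^{(1)}(r/\theta(\delta))]$. This function is convex and nonnegative, and $k^{(2)}(0)=K_\delta$. Its slope lies in $[-c_\delta,0]$ because $\E\theta(\delta)=1$.

\emph{Step 3.} Put $k^{(3)}(r)=K-c_\delta r$ for $r\le\delta$, and $k^{(3)}(r)=k^{(2)}(r-\delta)$ for $r\ge\delta$. Then $k^{(3)}\in\cK$, and its slope is again at least $-c_\delta$.

Steps 1 and 3 change the function by at most $K^2\delta$ in the supremum norm. Step 2 changes it by at most $K\,\E\,e(\theta(\delta))$, where $e(a)=|a^2-1|+\min(1,|\log a|)$. This tends to zero with $\delta$, since $\theta(\delta)\to1$ in $L^2(\Omega)$.

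Fix $\phi\in C_c^\infty(0,\infty)$, and let $g(a)=a^2\int k^{(1)}(r/a)\phi(r)dr$. By \eqref{gbound}, $|\cG[g(a\,\cdot)]-\cG g|\le Ce(a)$. Dynkin's formula therefore gives
\[
\int(k^{(2)}-k^{(1)})\phi\,dr=\E g(\theta(\delta))-g(1)=\delta\langle\cA k^{(1)},\phi\rangle+o(\delta).
\]
Combining this with the weak forms of Steps 1 and 3, we obtain, uniformly in $k$,
\begin{equation}\label{consist}
\int(k^{(3)}-k)\phi\,dr=\delta\int\big[k\phi'-\tfrac12k^2(r\phi)'-k^2\phi\big]dr+\delta\langle\cA k,\phi\rangle+o(\delta).
\end{equation}
The integral on the right is $\int F(k)\phi\,dr$.

Iterate the scheme starting from $k\equiv K$, and interpolate linearly in $\tau$. The resulting functions are uniformly bounded and uniformly Lipschitz in $r$. By \eqref{consist}, their integrals against each $\phi$ are uniformly Lipschitz in $\tau$. They are therefore equicontinuous on compact sets, and a subsequence converges locally uniformly on $[0,\infty)^2$. The limit takes values in $\cK$. Summing \eqref{consist} and passing to the limit by dominated convergence shows that it solves \eqref{scalar}. \qed

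\section{An It\^o Formula for Convex Functionals}

\begin{Lem}\label{ito}
Assume $(H_2)$, let $X$ solve \eqref{state}, and put $G=-\nu AX+B(X)+U$. Let $\Gamma:V\to\R$ be convex, with Lipschitz derivative $D\Gamma:V\to V'$, and suppose that $\|D\Gamma(y)\|\le C\|Ay\|$ on $\mathcal D(A)$. Suppose also that, for some $c\ge0$ and $j\in\{0,1\}$,
\[
\Delta_\Gamma(y,z):=\Gamma(y+z)-\Gamma(y)-\langle D\Gamma(y),z\rangle\le c\,(\|y\|+\|z\|)^j\|z\|_1^2,\qquad y,z\in V .
\]
Then there are a local martingale $\mathcal M$ and a continuous adapted process $Z$, both starting at zero, such that $0\le dZ\le c\Tr(AQ)\|X\|^j\,dt$ and
\[
\Gamma(X(t))=\Gamma(x)+\int_0^t\Big[(D\Gamma(X),G)+\int\Delta_\Gamma(X,z)\,\mu(dz)\Big]dt'+Z(t)+\mathcal M(t).
\]
\end{Lem}

\begin{proof}
Let $\Pi_n$ be the orthogonal projection onto the first $n$ eigenvectors of $A$. Let $\Gamma_n$ be the restriction of $\Gamma$ to $\Pi_nH$, mollified by a kernel supported in $\{\|Ay\|\le1/n\}$. Apply the finite-dimensional It\^o formula to $\Gamma_n(\Pi_nX)$. By convexity and the bound on $\Delta_\Gamma$, the Gaussian second order term has a density between $0$ and $c\Tr(AQ)(\|X\|+1/n)^j$.

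All the other terms converge in probability. For the drift, $\Pi_nG\to G$ in $L^2(0,T;H)$ a.s. The gradients $D\Gamma_n(\Pi_nX)$ are a.s.\ bounded in that space and converge pointwise in $V'$, so they converge weakly in $L^2(0,T;H)$ to $D\Gamma(X)$. For the remaining terms, split each jump of $\Gamma_n$ into its linear part and $\Delta_{\Gamma_n}$. Dominated convergence applies, after localization, because the paths of $X$ are bounded in $V$ and $0\le\Delta_{\Gamma_n}(\cdot,\Pi_nz)\le C\|z\|_1^2$.

Hence the second order term also converges. Its limit $Z$ has the stated bounds.
\end{proof}

\end{document}
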